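# A Critical Sink Weight for Exploration with the Source Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration option should reach a novel state without a long detour. Novel Exploration via Orthogonality (NEO) builds options that climb eigenvectors of the source Laplacian. It guarantees that they arrive, but not how soon. We determine how far this guarantee can be strengthened for the smoothest eigenvector, when novel states have weight zero and all other states have a common weight $\mu$. On undirected graphs with at most $n$ states and fixed degree bound $\Delta\ge3$, the worst-case ratio of path length to distance has a phase transition at $\mu_c=(\Delta-2)/(\Delta-1)$. For fixed $\mu$, it is $\Theta(n)$ below $\mu_c$, $\Theta(\sqrt n)$ at $\mu_c$, and $\Theta(1)$ above $\mu_c$. Our bounds match up to constants throughout the transition. On directed graphs of bounded out-degree, the threshold is $1$. Our construction also gives graphs of maximum degree three in which Steinerberger's spectral path has length $\Omega(n)$ between nodes at constant distance. Earlier examples of long spectral paths had unbounded degree and gave no rate.

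## 1 Introduction

Options help an agent explore by carrying it across parts of the environment that it already knows. Theophilou and Şimşek [1] construct such options from the *source Laplacian*, which adds a penalty for familiar states to the random-walk Laplacian. They prove that climbing a suitable eigenvector leads to a state with a small penalty.

That guarantee allows the option to visit almost every state on the way. One would like to bound its *stretch*: the number of steps taken, divided by the distance between the endpoints. An option based on shortest paths has stretch one.

We show that the size of the penalty decides whether such a bound exists. We use the two-level weights of Theorem 3.1 in [1], in which novel states have weight $0$ and the others have weight $\mu$. Let $\mu_c=(\Delta-2)/(\Delta-1)$ and

$$
\Sigma=\begin{cases}
n(\mu_c-\mu) & \text{if }\mu\le\mu_c-n^{-1/2},\\
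\sqrt n & \text{if }|\mu-\mu_c|\le n^{-1/2},\\
1/(\mu-\mu_c) & \text{if }\mu\ge\mu_c+n^{-1/2}.
\end{cases}
$$

Our main result (Theorems 3.2 and 4.3) is that **over undirected graphs with at most $n$ nodes and degrees at most $\Delta$, the worst-case stretch of the smoothest option is $\Theta(1+\Sigma)$**. This holds for all $\Delta\ge3$, $n\ge2$ and $\mu>0$, with constants depending only on $\Delta$.

NEO scales visit counts to weights between $0$ and a parameter $\delta$. Two-level weights with $\mu=\delta$ arise when all nonzero counts are equal, and in the limit of strong count compression. The default $\delta=0.5$ is exactly critical for $\Delta=3$. For $\Delta\ge4$, it permits an option to take $\Omega(n)$ steps to a novel state at constant distance. In contrast, $\mu=2$ gives stretch $O(\log\Delta)$ on every graph, including strongly connected directed ones.

The main difficulty is the lower bound. An eigenvector decays along a long corridor, so the agent normally prefers a shortcut. We counteract the decay with a hierarchy of bypasses that the agent never enters and that increase the number of states by only a constant factor.

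## 2 Preliminaries

Graphs are finite, simple, connected and, unless stated otherwise, undirected. Write $d(u,v)$ for distance and $P$ for the random-walk transition matrix. For a function $h$ on the nodes, let

$$
\nabla^2h(v)=\sum_{u\sim v}(h(u)-h(v)),\qquad
\mathcal E(h)=\sum_{uv\in E}(h(u)-h(v))^2,\qquad
\|h\|^2=\sum_v\deg(v)h(v)^2.
$$

The nodes are split into two nonempty sets: *sources*, with $\zeta_v=0$, and *sinks*, with $\zeta_v=\mu>0$. The source Laplacian is $L_\zeta=I+\operatorname{diag}(\zeta)-P$. By the Perron–Frobenius theorem, its smallest real eigenvalue $\lambda$ is simple and has a positive right eigenvector $f$, the *smoothest eigenvector*. Multiplying $L_\zeta f=\lambda f$ by the stationary distribution of $P$ gives $0<\lambda<\mu$. We call $\varepsilon=\mu-\lambda$ the *margin*. Then

$$
Pf=(1+\varepsilon)f\ \text{ at sinks},\qquad Pf=(1-\lambda)f\ \text{ at sources}. \tag{1}
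$$

These facts also hold for strongly connected directed graphs. In the undirected case, $\nabla^2f(v)=\varepsilon\deg(v)f(v)$ at each sink, and the Rayleigh quotient gives

$$
\varepsilon=\max_{h\ne0}\frac{\mu\sum_{\text{sources }s}\deg(s)h(s)^2-\mathcal E(h)}{\|h\|^2}, \tag{2}
$$

with the maximum attained at $f$.

An *ascent* on a function repeatedly moves to a neighbor of largest value. Our results hold however ties are broken. By (1), an ascent on $f$ from a sink $v_0$ increases strictly until it first reaches a source $v_\ell$. Its stretch is $\ell/d(v_0,v_\ell)$, which is less than $n$.

With a single source, this ascent is the entire trajectory of NEO's smoothest option. In that case, if a node $a$ separates $v\ne a$ from the source, then $f(v)<f(a)$, because the ascent from $v$ passes through $a$.

We write $q=\Delta-1$, so that $\mu_c=1-1/q$, and $x=\max\{|\mu-\mu_c|,n^{-1/2}\}$. Thus $\Sigma=nx$ for $\mu\le\mu_c+n^{-1/2}$, and $\Sigma=1/x$ for $\mu\ge\mu_c-n^{-1/2}$. In all cases $\Sigma\le\min\{n,nx\}$. Implicit constants depend only on $\Delta$, unless $\mu$ is said to be fixed.

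## 3 Critical Sink Weight

This section has three results. Theorem 3.1 bounds the stretch in terms of the margin. Theorem 3.2 bounds the margin from below. Theorem 3.3 shows that a regular tree has small margin, even when one branch is replaced by an arbitrary graph.

**Theorem 3.1** (Stretch from the margin). In an undirected or strongly connected directed graph with out-degrees at most $\Delta$, every ascent on $f$ has stretch at most $1+(1+1/\varepsilon)\ln\Delta$.

*Proof.* By (1), each step of the ascent multiplies $f$ by at least $1+\varepsilon$. Along any edge $v\to u$, we have $f(u)\le\Delta Pf(v)\le\Delta(1+\varepsilon)f(v)$. With $d=d(v_0,v_\ell)$, it follows that

$$(1+\varepsilon)^\ell\le f(v_\ell)/f(v_0)\le(\Delta(1+\varepsilon))^d.$$

Take logarithms and use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. $\square$

**Theorem 3.2** (Upper bound). Let $\Delta\ge3$. In an undirected graph with at most $n$ nodes, degrees at most $\Delta$, and common sink weight $\mu$, every ascent on $f$ has stretch $O(1+\Sigma)$.

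*Proof.* Fix a source $s$ and $t\in[0,1]$. Let $h(v)=t+(1-t)q^{-d(s,v)}$. At most $\deg(s)q^i$ edges join the nodes at distance $i$ from $s$ to those at distance $i+1$. Since $\mu_c\ge1/2$,

$$
\mathcal E(h)\le\deg(s)(1-t)^2\mu_c^2\sum_{i\ge0}q^{-i}=\deg(s)(1-t)^2\mu_c\le\deg(s)(\mu_c-t/2).
$$

Counting nodes in the same way,

$$
\|h\|^2\le2\Delta\Big(nt^2+1+\Delta\sum_{i\ge1}q^{-i-1}\Big)\le5\Delta(1+nt^2).
$$

By (2) and $\varepsilon>0$,

$$\varepsilon\ge\frac{\mu-\mu_c+t/2}{5\Delta(1+nt^2)}.$$

If $\mu\ge\mu_c+n^{-1/2}$, taking $t=0$ gives $\varepsilon\ge1/(5\Delta\Sigma)$. Otherwise $\Sigma=nx$. If $x\le1/4$, taking $t=4x$ gives $\varepsilon\ge1/(85\Delta\Sigma)$. Theorem 3.1 finishes both cases. In the remaining case $x>1/4$, the stretch is less than $n\le4\Sigma$. $\square$

For the converse, suppose that $\mu\le1$ and $n\ge64q^2$. Let $H$ be the largest integer with $\Delta q^{H-1}\le n/4$. Let $r$ be the smallest positive integer with $\Delta q^{r-1}\ge2/x$. Then $r\le H$, because $n/(4q)\ge2\sqrt n\ge2/x$. Moreover, $x\le1$ and $r\le2+\log_2(1/x)$, so $rx\le3$.

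Take the tree of depth $H$ whose root $s$ has $\Delta$ children and whose other internal nodes have $q$ children. Choose a node $z$ at depth $r$ and delete its proper descendants. Call the result $\mathcal T$. It has at most $n/2$ nodes.

**Theorem 3.3** (Margin of a pruned tree). With these parameters, attach any connected graph to $\mathcal T$ at $z$ and make $s$ the only source. Then $\varepsilon\le C_1/\Sigma$, where $C_1$ depends only on $\Delta$.

*Proof.* Normalize $f(s)=1$. Let $\Lambda$ consist of the nodes of $\mathcal T$ at depth $H$ other than $z$, and let $y$ be the mean of $f$ on $\Lambda$. With $\rho=1/(\Delta q^{r-1})\le\min\{x/2,1/3\}$, we have $|\Lambda|=(1-\rho)\Delta q^{H-1}$.

For an edge $e$ of $\mathcal T$, let $\theta_e$ be the fraction of $\Lambda$ below $e$. Over the edges from depth $i-1$ to depth $i$, these numbers sum to one, and each is at most $1/((1-\rho)\Delta q^{i-1})$. Hence

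$$\sum_e\theta_e^2\le\frac1{(1-\rho)\Delta\mu_c}.$$

The sum of the downward drops of $f$, weighted by $\theta_e$, is $1-y$. By the Cauchy–Schwarz inequality,

$$\mathcal E(f)\ge(1-\rho)\Delta\mu_c(1-y)^2\ge\Delta(\mu_c-\rho-2y).$$

Also, $\|f\|^2\ge\Delta+|\Lambda|y^2\ge\Delta(1+\kappa ny^2)$, where $\kappa=1/(6q\Delta)$. Equation (2) gives

$$0<\varepsilon\le\frac{\mu-\mu_c+x/2+2y}{1+\kappa ny^2}.$$

If $\mu\le\mu_c-n^{-1/2}$, positivity forces $y>x/4$, so $\varepsilon\le2/(\kappa ny)\le8/(\kappa\Sigma)$. Otherwise, $\varepsilon\le3x/2+(\kappa n)^{-1/2}\le(3/2+\kappa^{-1/2})/\Sigma$. $\square$

## 4 Detour Graphs

We now build the graph to attach at $z$. We first construct a weighted electrical network and then unfold it into an unweighted graph of maximum degree three.

A *block* is a connected graph with two terminals $a,b$ of degree one and a marked path from $b$ to $a$, called its *route*. Each node has a *width* $w(v)$, which is a power of two. Adjacent widths differ by a factor of at most two. The terminals have a common width $w$, and their neighbors have width at most $w$.

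Give the edge $uv$ conductance $c_{uv}=\max\{w(u),w(v)\}$. On a block, define $\nabla^2h(v)=\sum_{u\sim v}c_{uv}(h(u)-h(v))$. Let $R$ be the effective resistance between the terminals and $W$ the sum of all widths. Since a terminal edge has conductance $w$, we have $Rw\ge1$.

Call $h$ *admissible* if $0\le\nabla^2h(v)\le w(v)$ at every non-terminal node. In electrical terms, each such node absorbs at most $w(v)$ units of current. Set $\operatorname{out}(h)=\nabla^2h(b)$ and $\operatorname{in}(h)=-\nabla^2h(a)$. Every admissible $h$ satisfies

$$
\operatorname{out}(h)\le\frac{h(a)-h(b)}R\le\operatorname{in}(h)\le\operatorname{out}(h)+W. \tag{3}
$$

To see this, let $p$ be harmonic off the terminals, with $p(a)=0$ and $p(b)=1$. Then $0\le p\le1$ and $\nabla^2p(a)=-\nabla^2p(b)=1/R$. The inequalities follow from $\sum p\nabla^2h=\sum h\nabla^2p=(h(a)-h(b))/R$ and $\sum\nabla^2h=0$.

A block has *threshold* $T>0$ if every admissible $h$ with $\operatorname{out}(h)\ge T$ has both of the following properties.

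1. The minimum of $h$ is attained at $b$.
2. At each route node $v\ne a$, the next route node has a strictly larger value than $v$ and all other neighbors of $v$.

A single edge with both widths equal to one has threshold $1$. We build larger blocks with four operations.

- **Series$(m)$** chains $m$ copies, identifying $a$ in each copy with $b$ in the next. The routes are concatenated.
- **Widen** attaches to each terminal a new terminal of width $2w$.
- **Narrow**, for $w\ge2$, attaches to each terminal a path of two new nodes of width $w/2$. The far ends become the terminals.
- **Shunt** joins the terminals by a path of $\lceil2Rw\rceil\ge2$ edges, whose nodes have width $w$. It then attaches to each old terminal a new terminal of width $w$.

In the last three operations, the old route is extended to the new terminals. It never uses a shunt path.

**Lemma 4.1** (Effect of the operations). Series, Widen and Narrow preserve a threshold $T$. After Shunt, the new block satisfies

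$$R'\le\tfrac23R+3/w,\qquad W'\le W+4Rw^2,$$

and has threshold $T'=\tfrac32T+5W'$.

*Proof.* The first three operations join copies of the old block and single edges end to end. Suppose the new block has output at least $T$. By (3) and admissibility at the joints, the output of each piece is at least that of the preceding piece, counting from $b$. Every copy therefore has both properties, and $h$ increases strictly along every added edge. Both properties follow for the whole block.

For Shunt, the added path has resistance $S$ with $2R\le S\le2R+1/w\le3R$. Hence

$$R'=\frac{RS}{R+S}+\frac2w\le\frac23R+\frac3w.$$

The added width is at most $2Rw^2+2w\le4Rw^2$.

Let $h$ be admissible with output at least $T'$. Let $a,b$ be the old terminals and $U=h(a)-h(b)$. Write $I_0$ and $I_1$ for the outputs of the old block and the shunt path. Admissibility at $b$ and (3) give

$$T'\le I_0+I_1\le U/R+U/S.$$

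Thus $U>0$ and $U/R\ge\frac23T'\ge T+3W'$. Applying (3) again,

$$
I_0\ge\frac UR-W'\ge T,\qquad
I_0-I_1\ge\frac U{2R}-W'>0,\qquad
I_1\ge\frac U{3R}-W'>0.
$$

The first inequality gives both properties inside the old block. The second shows that, at $b$, the route is steeper than the shunt, since both edges have conductance $w$. The third, together with admissibility, shows that $h$ increases strictly along the shunt.

The new terminal next to $b$ is lower than $b$, because the output is positive. At $a$, the route predecessor and the shunt neighbor are both lower than $a$. Since $\nabla^2h(a)\ge0$, the new terminal is higher. This proves both properties. $\square$

Algorithm 1 combines the operations so that the route length, total width and threshold all end up of the same order.

---

**Algorithm 1** Detour block

```
1: Input: number of rounds J
2: Start from a single edge with both widths 1
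3: for j = 0 to J-1 do
4:     Apply Series(3)
5:     Apply Shunt four times
6:     Apply Widen
7: end for
8: Apply Series(ceil((27/16)^J))
9: Apply Narrow J times
10: Apply Shunt                  // creates the shortcut
```

---

**Theorem 4.2** (Detour graph). There is an absolute constant $K$ such that, for every $N\ge1$, there is a graph $D_N$ with at most $KN$ nodes and degrees at most three with the following properties.

It has two nodes $a,b$ of degree one, at distance at most $K$, which an automorphism exchanges. Suppose $h$ is invariant under the automorphisms fixing $a$ and $b$, and $0\le\nabla^2h\le1$ at all other nodes. If

$$\nabla^2h(b)\ge KN\qquad\text{or}\qquad h(a)-\min h\ge KN, \tag{4}$$

then every ascent on $h$ from $b$ increases strictly until it reaches $a$, and takes at least $N$ steps to do so.

The graph can be chosen planar if this number of steps is replaced by $N/\log_2^2(4N)$.

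*Proof.* **Size of the block.** Run Algorithm 1 with the least $J\ge0$ such that $Q=(81/16)^J\ge N$. Then $Q\le6N$. Use subscript $j$ for the block after $j$ rounds. Its terminal width is $2^j$, and its route has at least $3^j$ edges. Widen adds $1/w$ to the resistance and $4w$ to the total width. Lemma 4.1 gives

$$R_{j+1}\le\tfrac{16}{27}R_j+13\cdot2^{-j}.$$

Since $1/2<16/27$, we obtain $R_j=O((16/27)^j)$. The same bound holds for all resistances within round $j$. It follows, in turn, that

$$
\begin{aligned}
W_{j+1}&\le3W_j+O((64/27)^j), &\text{so}\quad W_j&=O(3^j);\\
T_{j+1}&\le\tfrac{81}{16}T_j+O(3^j), &\text{so}\quad T_j&=O((81/16)^j).
\end{aligned}
$$

Here we used $64/27<3<81/16$.

After line 8, the route has at least $Q$ edges, $R=O(1)$, and $W,T=O(Q)$. Narrowing from width $w$ adds $6/w$ to $R$ and $2w$ to $W$, so line 9 preserves these bounds. Line 10 also preserves them, and joins the terminals by a path of $O(1)$ edges. Choose $K$ to exceed that length and to ensure that $W$, $T$ and $R(T+W)$ are all less than $KN$.

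**Unfolding.** Replace each node $v$ by copies $(v,i)$, for $i\in\mathbb Z_{w(v)}$. For each edge $uv$, join $(u,i)$ to $(v,j)$ when $i\equiv j$ modulo $\min\{w(u),w(v)\}$. This defines $D_N$.

Each copy of $v$ is adjacent to $c_{uv}/w(v)$ copies of a neighbor $u$. Its degree is therefore the number of neighbors of $v$, with wider neighbors counted twice. Each operation keeps this number at most three, and equal to one at the terminals. Each operation also preserves the symmetry exchanging the terminals.

The final terminals have width one. Any path in the block lifts to a path from any copy of its first node. Hence $D_N$ is connected and $d(a,b)\le K$.

**The ascent.** The map $(v,i)\mapsto(v,i+1)$ is an automorphism fixing $a$ and $b$. Thus $h$ is constant on the copies of each node and defines an admissible function on the block. If $\operatorname{out}(h)\ge T$, every ascent follows copies of the route, as required.

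Suppose instead that $\operatorname{out}(h)<T$. With $p$ as in the proof of (3), let $h'=h-R(T-\operatorname{out}(h))p$. This function is admissible, has output $T$, is at most $h$, and agrees with $h$ at $a$. By property 1 and (3),

$$h(a)-\min h\le h'(a)-h'(b)\le R(T+W)<KN.$$

Both alternatives in (4) then fail, a contradiction.

**The planar version.** Keep all widths equal to one. Let $k_j=\lceil j\log_{3/2}2\rceil$ and $\alpha_j=(3/2)^{k_j}$, so that $2^j\le\alpha_j<\frac32\cdot2^j$. In round $j$, apply Series$(2)$ and then apply Shunt $k_{j+1}-k_j\le2$ times.

By Lemma 4.1, $R_j\alpha_j/2^j$ grows by $O(1)$ per round, so $R_j=O(j+1)$. Then $W_{j+1}\le2W_j+O(j+1)$, so $W_j=O(2^j)$. Consequently, $T_j/\alpha_j$ grows by $O(1)$ per round, and $T_j=O((j+1)2^j)$.

After $J$ rounds, apply Shunt $\lceil\log_{3/2}(J+1)\rceil$ times to make $R=O(1)$, and once more to create the shortcut. The result is series–parallel, hence planar. Its route has at least $2^J$ edges, and $W,T=O((J+1)^22^J)$.

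Choose the least $J\ge0$ with $(J+1)^22^J\ge N$. Then $(J+1)^22^J\le8N$ and $2^J\ge N/\log_2^2(4N)$. The rest of the proof is unchanged. $\square$

**Theorem 4.3** (Matching lower bound). For all $\Delta\ge3$, $n\ge2$ and $\mu>0$, there is an undirected graph with at most $n$ nodes, degrees at most $\Delta$, and one source, on which the smoothest option has stretch $\Omega(1+\Sigma)$ from some state. There is also a planar such graph with stretch $\Omega((1+\Sigma)/\log^2(2+\Sigma))$.

*Proof.* A single edge has stretch one, so we may assume that $\Sigma$ exceeds any chosen constant. In particular, $\mu\le1$ and $n\ge64q^2$, so Theorem 3.3 applies. Let $m$ be the largest power of two not exceeding $\Sigma/\max\{24C_1,18\}$. Set $N=m/(12K)$, which we may assume is at least one.

Take $r$ copies of $D_N$, with terminals $a_i,b_i$. Identify $a_1$ with $z\in\mathcal T$, and $a_{i+1}$ with $b_i$. Join each $b_i$ by an edge to the root of a complete binary tree $Y_i$ with $m$ leaves. All degrees are at most $\Delta$. Since $\Sigma\le nx$ and $rx\le3$, the number of nodes is at most

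$$n/2+3rm\le n/2+r\Sigma/6\le n.$$

Make the root $s$ of $\mathcal T$ the only source. Theorem 3.3 gives $\varepsilon m\le1/24$.

Fix a copy of $D_N$ and drop the index $i$. Since $a$ separates this copy from $s$, we have $f\le f(a)$ on it. Thus $h=f/(3\varepsilon f(a))$ satisfies $0\le\nabla^2h\le1$ at its non-terminal nodes. An automorphism of the copy fixing $a,b$ extends to the whole graph, and so preserves $f$ by uniqueness. It remains to verify (4).

If $f(b)\le f(a)/2$, then $h(a)-\min h\ge1/(6\varepsilon)\ge KN$.

Otherwise, consider a subtree of $Y$ rooted at depth $j\ge0$. It has fewer than $2m2^{-j}$ nodes, all with $f<f(b)$. Summing $\nabla^2f=\varepsilon\deg\cdot f$ over it shows that $f$ drops by at most $6\varepsilon m2^{-j}f(b)$ across the edge above it. Therefore, everywhere on $Y$,

$$f\ge(1-12\varepsilon m)f(b)\ge f(a)/4.$$

Now sum the same equation over $b$ and all nodes that $b$ separates from $s$. The only edge leaving this set is the terminal edge of our copy. Computed within the copy, this gives

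$$\nabla^2h(b)\ge\frac{\varepsilon mf(a)/4}{3\varepsilon f(a)}=KN.$$

So (4) holds in either case. The neighbors of $b$ outside the copy are lower than $b$, so the ascent from $b$ enters the copy and takes at least $N$ steps to reach $a$.

The ascent from $b_r$ thus has at least $rN$ steps, while $d(b_r,s)\le r(K+1)$. Its stretch is at least $N/(K+1)=\Omega(\Sigma)$. Using the planar version of $D_N$ proves the second claim. $\square$

**Remark 4.1.** For fixed $\mu<\mu_c$, the depth $r$ is bounded, so $b_r$ is at constant distance from the source. The failure also affects a constant fraction of starting states. The $\Omega(n)$ nodes of $Y_r$ are within distance $O(\log n)$ of the source, and the option takes $\Omega(n)$ steps from each of them.

**Remark 4.2.** Ordinary gridworlds cannot reveal the transition. In a subgraph of $\mathbb Z^2$, choose $k$ with $A=\sum_{i\le k}1/i\ge16/\mu$. Let $h$ equal one at a source and drop by $1/(iA)$ between $\ell_1$-radii $i-1$ and $i$, for $i\le k$. At most $8i$ edges join these radii, so $\mathcal E(h)\le8/A\le\mu/2$. By (2), $\varepsilon\ge\mu/(8(2k+1)^2)$. The stretch is therefore bounded in terms of $\mu$ alone.

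## 5 Related Work

The source Laplacian and its arrival guarantee are due to Theophilou and Şimşek [1]. They build on Steinerberger [2], who finds paths by descending a Laplacian eigenvector pinned to zero at the target, and who asked how long these paths can be. The closest lower bounds are those of Yancey and Yancey [3]. They show that the stretch of these paths is unbounded, also for planar graphs, for a constant fraction of pairs, and for the better of the two directions. Their degrees grow without bound, and their limiting argument gives no rate in $n$. They also simulate weights by symmetric copies of nodes, which is the idea behind our unfolding. Jing and Meister [4] show that greedy ascent on an adjacency resolvent reaches its target when the gain is below $1/\Delta$. They recover exact distances under a stronger condition on the gain that depends on the diameter.

The number $\mu_c$ is the escape probability of random walk on the $\Delta$-regular tree. It is classical that an escape probability sets the threshold at which a point potential binds, as in pinning models [5]. The scale $n^{-1/2}$ at a critical coupling appears in quantum spatial search [6]. Section 3 uses standard energy and flow arguments [7]. The new step is to show that the reciprocal of the smallest possible margin is attained as a stretch, up to constants and the trivial cap $n$.

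## 6 Further Lower Bounds

We first apply the detour graph to Steinerberger's method. For a target $t$, take the positive ground state $\phi$ of $-\nabla^2$ on a component of $G-t$, with $\phi(t)=0$. A *spectral path* repeatedly moves to a neighbor minimizing $\phi$. Since $\nabla^2\phi<0$ on the component, the path decreases strictly until it reaches $t$. It has fewer than $n$ steps, so the first bound below has optimal order.

**Theorem 6.1** (Spectral paths of linear length). For all large $n$, there is a graph with at most $n$ nodes and degrees at most three that contains disjoint sets $X,Y$, each of size at least $n/3$, with the following properties. The distance between the sets is $O(1)$, and every pair in $X\times Y$ is at distance $O(\log n)$. Every spectral path between such a pair, in either direction, has length $\Omega(n)$. There is a planar example with lengths $\Omega(n/\log^2n)$.

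*Proof.* Let $m=\lceil n/3\rceil$ and $N=m/(6K)$. Attach to $D_N$ balanced binary trees $X,Y$, with $m$ nodes each, rooted at $a,b$. The claims about size and distance follow. By symmetry, it suffices to consider a target $t\in X$.

On the component containing $Y$, write $\nabla^2\phi=-\nu\phi$. Testing with the indicator of the component gives $\nu\le3/m$. Let $M$ be the maximum of $\phi$ on $D_N$, and set $h=-\phi/(\nu M)$ there. Then $0\le\nabla^2h\le1$ off the terminals, and uniqueness of $\phi$ gives the required invariance.

If $\phi(a)\le M/2$, then $h(a)-\min h\ge1/(2\nu)\ge KN$. Otherwise, $\phi>M/2$ on $Y$, since paths from $Y$ descend through $a$. Summing the eigenvalue equation over $Y$ then gives $\nabla^2h(b)\ge m/2\ge KN$ within $D_N$. Thus (4) holds.

Every spectral path from $Y$ passes through $b$, and cannot return to $Y$ because it is simple. By Theorem 4.2, it takes at least $N$ further steps, or $N/\log_2^2(4N)$ in the planar version. $\square$

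NEO is also designed for directed environments. There the threshold does not depend on the degree.

**Theorem 6.2** (Directed graphs). Fix $\Delta\ge2$. Over strongly connected directed graphs with at most $n$ nodes, out-degrees at most $\Delta$, and common sink weight $\mu$, the worst-case stretch of an ascent on $f$ is $\Theta(n)$ for $\mu\le1$. For $\mu>1$, it is $\Theta(\min\{n,1+1/(\mu-1)\})$.

*Proof.* The source equation in (1) gives $\lambda<1$, so $\varepsilon>\mu-1$. Theorem 3.1 and the trivial bound $n$ give the upper bounds.

For the lower bounds, we may assume that the claimed order exceeds a large constant. Put

$$m=\lfloor n/2\rfloor-1,\quad\tau=2^{(1-m)/2},\quad\beta=\max\{\mu-1,0\}+\tau,\quad\ell=\min\{m,\lfloor1/(4\beta)\rfloor\}.$$

Use the standard reset chain $c_0\to\cdots\to c_m$, with edges $c_i\to c_0$ for $0<i<m$. Add a path $c_m\to y_1\to\cdots\to y_\ell=s$, a shortcut $c_m\to u\to s$, and edges $u\to c_0$ and $s\to c_0$.

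Make $s$ the only source and set $f(s)=1$. Then $f\le1$ and $f(c_0)=1-\lambda$. By (1), the differences $g_i=f(c_i)-f(c_0)$ satisfy $g_1=\varepsilon(1-\lambda)$ and $g_{i+1}\ge2g_i$ for $0<i<m$. Since $g_m\le\lambda$, we get $\varepsilon(1-\lambda)\le\tau^2\lambda$.

If $1-\lambda\ge\tau$, then $\varepsilon\le\tau\lambda$. Otherwise, $\lambda>1/2$ and $\varepsilon<\mu-1+\tau$. In both cases $\varepsilon\le2\beta\lambda$, and hence

$$f(y_1)=(1+\varepsilon)^{1-\ell}\ge1-\ell\varepsilon\ge1-\lambda/2>\frac{1-\lambda/2}{1+\varepsilon}=f(u).$$

The ascent from $c_m$ takes $\ell$ steps, while $d(c_m,s)\le2$. Since $1/\tau=\Omega(n)$, the number $\ell$ has the claimed order. $\square$

Finally, increasing the sink weight does not give a stretch guarantee for NEO's second option.

**Theorem 6.3** (No threshold for the second eigenvector). For every fixed $\mu>0$ and all large even $n$, there is an undirected graph with $n$ nodes, degrees at most three, and two sources, with the following property. The second eigenvalue of $L_\zeta$ is simple and less than $\mu$, and an ascent on the magnitude of its eigenvector has stretch $\Omega(n)$.

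*Proof.* Let $n=2m$ and $k=\lfloor1/\mu\rfloor+1$, with $m>2k$. Take the cycle on $\mathbb Z_{2m}$, add the chord $\{0,m\}$, and make $\pm k$ the sources. The operator $L_\zeta-\mu I$ is a positive semidefinite operator minus one of rank two. So $L_\zeta$ has at most two eigenvalues below $\mu$, counted with multiplicity.

Odd functions form an invariant subspace. The odd extension of $i\mapsto\max\{0,1-|i-k|/k\}$ from $\{0,\dots,m\}$ makes the numerator in (2) equal to $4\mu-4/k>0$. Hence an odd eigenvector $g$ has eigenvalue $\lambda_2<\mu$. It is not the positive eigenvector, so $\lambda_2$ is the second eigenvalue and is simple.

We have $g(m)=0$. Also $g(m-1)\ne0$, since otherwise the three-term recurrence forces $g=0$. Take $g(m-1)>0$. For $k<i<m$,

$$g(i-1)-g(i)=g(i)-g(i+1)+2(\mu-\lambda_2)g(i).$$

Thus $0=g(m)<g(m-1)<\cdots<g(k)$. The ascent from $m-1$ takes $m-1-k$ steps to reach $k$, which is at distance at most $k+2$. $\square$

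## 7 Conclusion and Future Work

For two-level weights and a fixed degree bound, we determined the worst-case stretch of NEO's smoothest option up to constant factors. Its arrival guarantee can be strengthened to bounded stretch exactly when the sink weight exceeds $(\Delta-2)/(\Delta-1)$ on undirected graphs with $\Delta\ge3$, or exceeds $1$ on directed graphs. No sink weight gives such a guarantee for the second eigenvector.

These results concern one execution of a greedy option with fixed weights. They do not bound the exploration time of the online algorithm, whose weights take many values and change as the agent moves. That remains open, as does the question of whether the squared logarithm in our planar bounds can be removed.
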